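# STRONG CONVERGENCE OF KAPLAN–MEIER INTEGRALS AND THEIR $\varepsilon_n$-MINIMISERS UNDER NON-RANDOM AND ADAPTIVE CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove strong laws for Kaplan–Meier integrals of i.i.d. lifetimes without a distributional model for the censoring times. The number at risk has to diverge at almost every age, but it may do so arbitrarily slowly. If the censoring times are independent of the sample, the strong law holds for every integrable function. If they are chosen step by step from the observed data, it holds on $L\log\log L$, and the factor $\log\log$ is sharp. As an application, M-estimation problems whose approximate minimisers and minimal values are consistent for complete data remain strongly consistent under censoring. Here the respective moment condition is imposed on a lower bound for the loss and on the loss at one optimal parameter.

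*Key words and phrases:* Strong convergence, Kaplan–Meier estimator, adaptive censoring, maximal inequality, M-estimators.

## 1. Introduction

The aim of this paper is to find out what the strong law for right-censored data has to assume about the censoring. This law is the basis of consistency for estimators which minimise a Kaplan–Meier criterion, exactly or approximately.

Consistency proofs in the manner of Wald (1949) rest on a strong law for arbitrary integrable functions. Lachout, Liebscher and Vogel (2005) isolated this requirement for general random measures in their Theorem 2.2. For complete data they treated ergodic samples and non-random designs. Their Example 1 on censored data, like Wang (1995), needs i.i.d. censoring times. Both depend on the strong law of Stute and Wang (1993), which Stute (1993) extended to covariates. Its proof uses a reverse supermartingale that comes from the exchangeability of the censored observations.

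Censoring times are often not i.i.d. They may be fixed in advance (Kaplan and Meier (1958), Meier (1975)), grow with calendar time (Sellke and Siegmund (1983)), or be computed from earlier data. The known results in these settings mainly concern the distribution function. Gill (1980) proved weak uniform consistency when the number at risk diverges. For independent censoring times with varying distributions, Földes (1981) studied strong uniform consistency and Zhou (1991) gave bounds in probability. Huh *et al.* (2011) proved strong consistency under adaptive censoring for discrete lifetimes. We know of no strong law for all integrable functions beyond exchangeable censoring times.

We assume that the lifetimes, possibly with covariates, are i.i.d., and that the number at risk diverges at almost every age. The results are as follows.

(i) For any censoring independent of the sample, the strong law holds for all integrable functions. It comes with a weak type $(1,1)$ maximal inequality with an absolute constant. For non-random censoring and non-degenerate lifetimes, the condition on the number at risk is also necessary.

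(ii) For censoring chosen step by step from past observations, the strong law holds if $|h|\log\log(e^e+|h|)$ is integrable. It also holds if $|h|$ is bounded by an integrable nondecreasing function of the lifetime.

(iii) The factor $\log\log$ in (ii) cannot be replaced by a nondecreasing factor of smaller order.

(iv) Consistency of approximate minimisers and minimal values passes from complete to censored data. The loss needs a lower bound, and a value at one optimum, satisfying the conditions in (i) or (ii). No compactness or semicontinuity is needed.

Our model excludes delayed entry, and censoring that depends on the covariates of items still alive.

The proofs generate all censoring schemes from one Poisson process, indexed by age and by position in the risk set, and estimate all possible risk curves at once. Driving an experiment by a Poisson process is a familiar device (see Brémaud and Massoulié (1996)). We also use the summation of weak type estimates due to Stein and Weiss (1969), and infima over several observations as in Perlman (1972).

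Section 2 develops the representation and a general comparison theorem. Sections 3 and 4 treat independent and adaptive censoring, and Section 5 treats M-estimators. Four estimates for the Poisson process are proved in the Appendix.

## 2. General theory

Let $X_1,X_2,\dots$ be i.i.d. *items* with distribution $P$ on a Polish space $E$, and let $T:E\to\mathbb R$ be a Borel function. The lifetime $T_i=T(X_i)$ has an arbitrary distribution function $F$. All functions on $E$ are Borel, and $Qh=\int h\,dQ$. Unless stated otherwise, $C$ denotes an absolute constant which may change from line to line.

**DEFINITION 2.1.** Let $\zeta$ be a random element independent of $\{X_i\}$. A *censoring scheme* is a sequence $(I_n,Y_n)$ with values in $\mathbb N\times(-\infty,\infty]$. At step $n$, item $I_n$ is followed up to age $Y_n$. The observation is $O_n=X_{I_n}$ if $T_{I_n}\le Y_n$, and $O_n=*$ otherwise. We require $(I_n,Y_n)$ to be a measurable function of $(\zeta,O_1,\dots,O_{n-1})$. The scheme is *exogenous* if it is a function of $\zeta$ alone.

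The usual model has $I_n=n$. Repeated indices allow the follow-up of an item to be extended. With $\max\emptyset=-\infty$, put
$$y_i(n)=\max\{Y_m:m\le n,\ I_m=i\},\qquad R_n(t)=\#\{i:\min(T_i,y_i(n))\ge t\}.$$
The number at risk $R_n(t)$ is nondecreasing in $n$ and nonincreasing in $t$. Let $d_n(s)=\#\{i:T_i=s\le y_i(n)\}$. The Kaplan–Meier measure, whose total mass is at most one, is
$$\hat P_n=\sum_{i:\,T_i\le y_i(n)}\frac{S_n(T_i)}{R_n(T_i)}\,\delta_{X_i},\qquad S_n(t)=\prod_{s<t:\ d_n(s)>0}\Big(1-\frac{d_n(s)}{R_n(s)}\Big).\tag{2.1}$$

**CONDITION $\mathcal R$.** With probability one, $R_n(t)\to\infty$ for $F$-almost all $t$.

We prove the strong law in a form which is uniform in the scheme. Functions that vanish almost everywhere are trivial and will be disregarded.

**DEFINITION 2.2.** An integrable $h$ *obeys the strong law uniformly* over a class of schemes if, for every $\varepsilon>0$, there are $r\in\mathbb N$ and $\tau\in\mathbb R$ with $P\{T\ge\tau,\ h\ne0\}>0$ such that every scheme in the class satisfies
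$$\mathbb P\{\exists n:\ R_n(\tau)\ge r,\ |\hat P_nh-Ph|>\varepsilon\}\le\varepsilon.\tag{2.2}$$

By the monotonicity of $R_n$, this implies
$$\hat P_nh\to Ph\quad\text{a.s. on }\{R_n(T(x))\to\infty\text{ for }P\text{-almost all }x\text{ with }h(x)\neq0\}.\tag{2.3}$$
In particular, $\hat P_nh\to Ph$ a.s. under Condition $\mathcal R$.

We first remove ties. Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$, and independent of everything else. Define new items $(X_i,V_i)$, lifetimes $T_i'$ and censoring ages $Y_n'$ by
$$U_i=F(T_i-)+V_i(F(T_i)-F(T_i-)),\qquad T_i'=-\log(1-U_i),\qquad Y_n'=-\log(1-F(Y_n)).$$
Let $R_n'$ be the new number at risk and $F^{-1}$ the left-continuous inverse of $F$.

**LEMMA 2.1.** *The $T_i'$ are standard exponential, and $(I_n,Y_n')$ is a scheme, exogenous if the original one is. Almost surely, every item has the same Kaplan–Meier weight in both models. For $\tau'>0$ outside a countable set, $\tau=F^{-1}(1-e^{-\tau'})$ and $r'\in\mathbb N$,*
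$$\lim_{r\to\infty}\mathbb P\{\exists n:\ R_n(\tau)\ge r,\ R_n'(\tau')<r'\}=0\quad\text{uniformly over all schemes.}$$

PROOF. It is well known that $U_i$ is uniform and $T_i=F^{-1}(U_i)$ a.s. Thus $T_i\le y$ is equivalent to $U_i\le F(y)$, simultaneously for all $y$. Hence the new observations determine the old ones, and the same items are uncensored.

If $d$ uncensored items are tied at age $s$, their new numbers at risk are $R_n(s),\dots,R_n(s)-d+1$. The corresponding factors telescope to $1-d/R_n(s)$, and each of the items receives the weight $S_n(s)/R_n(s)$.

For all but countably many $\tau'$ we have $1-e^{-\tau'}=F(\tau-)+v(F(\tau)-F(\tau-))$ with some $v\in[0,1)$. An item at risk at $\tau$ with $V_i\ge v$ is at risk at $\tau'$. The $V_i$ are independent of the original experiment. The probability in question is therefore at most the probability that a binomial $(r,1-v)$ variable is less than $r'$. □

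Since $T_i'\ge\tau'$ implies $T_i\ge\tau$ a.s., the property in Definition 2.2 passes from the new model to the old one, provided the exceptional ages are avoided. Condition $\mathcal R$ passes in the opposite direction. *In the rest of this section, in the Appendix and in all proofs, we therefore take $T>0$ to be standard exponential.* By conditioning, we also take $\zeta$ to be constant.

Put $\mu(dx)=e^{T(x)}P(dx)$, so that the image of $\mu$ under $T$ is Lebesgue measure on $(0,\infty)$. Let $\Pi$ be a Poisson process on $E\times\mathbb N$ whose intensity is the product of $\mu$ and counting measure. A point $(x,j)$ has *age* $T(x)$ and lies in *row* $j$. Almost surely all ages are distinct. For a set $I$ of ages we also write $I$ for $\{x:T(x)\in I\}$.

Suppose that $g(x,j,\Pi)\ge0$ is measurable and depends on $\Pi$ only through the points younger than $T(x)$. Then the Mecke equation (Last and Penrose (2017), Theorem 4.1) gives
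$$\mathbb E\sum_{(x,j)\in\Pi}g(x,j,\Pi)=\sum_j\int\mathbb E g(x,j,\Pi)\,\mu(dx).\tag{2.4}$$

**DEFINITION 2.3.** A *profile* is a bounded nonincreasing function $R:(0,\infty)\to\{0,1,2,\dots\}$. It *covers* $(x,j)$ if $j\le R(T(x))$. It is a *risk path* if $R(t)\le R(s)-1$ whenever $t>s$ and $s$ is the age of a covered point of $\Pi$.

For a profile $R$, and for a risk path in the last two formulas, define
$$\Lambda_R=\sum\frac{\delta_x}{R(T(x))},\qquad S_R(t)=\prod_{T(x)<t}\Big(1-\frac1{R(T(x))}\Big),\qquad \hat P_Rh=\Lambda_R\big(S_R(T)h\big).$$
The sum and the product run over the covered points. For a constant profile $r$, the measure $\Lambda_r$ is the average of the first $r$ rows.

**LEMMA 2.2.** *For every scheme, observations with the correct joint distribution can be generated from $\Pi$ so that, for each $n$, the function $R_n$ is a risk path and the uncensored items are the points covered by it. In particular, $\hat P_n=\hat P_{R_n}$.*

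PROOF. In the original experiment, given $O_1,\dots,O_{n-1}$, the items not yet seen to die are independent with distributions $P(\,\cdot\mid T>y_i(n-1))$. This follows by induction, because each $(I_m,Y_m)$ is a function of the past.

Suppose that $n-1$ observations have been constructed as asserted. Suppose also that, given them, $\Pi$ is Poisson with its original intensity on the region not covered by $R_{n-1}$. Put $a=\max(y_{I_n}(n-1),0)$. If item $I_n$ has been seen to die, or if $Y_n\le a$, then $O_n$ is determined by the past and nothing changes. Otherwise inspect, in order of increasing age, the uncovered region
$$\{(x,j):\ a<T(x)\le Y_n,\ j=R_{n-1}(T(x))+1\}.$$
Let $O_n=x$ for the first point $(x,j)$ found, and $O_n=*$ if there is none. On $\{a<T\le Y_n\}$ the conditional distribution of $O_n$ is
$$e^{-(T(x)-a)}\mu(dx)=P(dx\mid T>a),$$
as required.

If the inspection ends at age $b$, then $R_n=R_{n-1}+1_{(a,b]}$. The newly covered region is exactly the inspected one, and it contains no point except the one just observed. The strong Markov property at $b$ restores the induction hypothesis. Finally, a number at risk drops after each observed death, so $R_n$ is a risk path. □

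**LEMMA 2.3.** *Let $\tau<\infty$, and let $h$ be bounded and vanish on $\{T>\tau\}$. There are random variables $\eta_r\to0$ a.s., functions of $\Pi$, such that every risk path with $R(\tau)\ge r\ge2$ satisfies*
$$\sup_{t\le\tau}|e^tS_R(t)-1|\le\eta_r,\qquad|\hat P_Rh-Ph|\le\eta_r.$$

PROOF. We have $|\log(1-z)+z|\le z^2$ on $[0,1/2]$. Lemma A.1 with $B=(0,\tau]$ and $\psi=1$ therefore gives
$$|\log(e^tS_R(t))|\le\Delta_r+(\tau+\Delta_r)/r\qquad(t\le\tau).$$
For the second assertion we may assume $0\le h\le1$. Put $\psi=e^{-T}h$. Then $\hat P_Rh=\Lambda_R(e^TS_R(T)\psi)$ and $\mu\psi=Ph$, so it remains to apply Lemma A.1 to $\psi$. □

Given an integrable $h$, let $\tau^*\le\infty$ be the essential supremum of $T$ on $\{h\ne0\}$. Choose ages $\tau_k<\tau^*$ with $\tau_k\uparrow\tau^*$, outside the exceptional set of Lemma 2.1, and put
$$h_k=h\,1\{|h|\le k,\ T\le\tau_k\}.$$

**LEMMA 2.4.** *If $\sup_n\hat P_n|h-h_k|\to0$ in probability as $k\to\infty$, uniformly over a class of schemes, then $h$ obeys the strong law uniformly over that class.*

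PROOF. Choose $k$ such that $P|h-h_k|\le\varepsilon/3$ and $\mathbb P\{\sup_n\hat P_n|h-h_k|>\varepsilon/3\}\le\varepsilon/2$ throughout the class. Apply Lemma 2.3 to $h_k$, and choose $r\ge2$ with $\mathbb P\{\eta_r>\varepsilon/3\}\le\varepsilon/2$. By Lemma 2.2, inequality (2.2) holds with $\tau=\tau_k$. □

The main difficulty lies at high ages, where few items are at risk and $e^tS_R(t)$ can be large. The next theorem deals with it for all schemes at once.

**THEOREM 2.1.** *There is an absolute constant $K$ with the following property. For every integrable $h\ge0$ there is a random variable $W$, a function of $\Pi$, such that*
$$\hat P_Rh\le K\Lambda_R(e^{-T}h)+W\quad\text{for all risk paths }R,$$
*and $\mathbb P\{W>\lambda\}\le C\,Ph/\lambda$ for all $\lambda>0$.*

PROOF. Take $K$ and $G(t,r)$ from Lemma A.2, and put $\psi=e^{-T}h$ and $G^*=G\,1\{G>K\}$. Then $\mathbb P\{G^*(t,r)>y\}\le Cr^{-4}/y$ for all $y>0$.

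Let $(x,j)$ be covered by $R$, and write $r=R(T(x))\ge j$. The contribution of this point to $\hat P_Rh$ is at most
$$K\psi(x)/r+r^{-2}\cdot r\psi(x)G^*(T(x),r).$$
Different covered points have different values of $r$, and $\sum r^{-2}<2$. The asserted inequality thus holds with
$$W=2\sup\{r\psi(x)G^*(T(x),r):\ (x,j)\in\Pi,\ r\ge j\}.$$
By (2.4),
$$\mathbb P\{W>\lambda\}\le\int\sum_{r\ge1}r\,\mathbb P\{2r\psi(x)G^*(T(x),r)>\lambda\}\,\mu(dx)\le\frac{C\mu\psi}{\lambda}\sum_{r\ge1}r^{-2}.$$
Since $\mu\psi=Ph$, the proof is complete. □

## 3. Kaplan–Meier integrals under exogenous censoring

**THEOREM 3.1.** *Let $h$ be $P$-integrable.*

(a) *For every exogenous scheme and every $\lambda>0$,*
$$\mathbb P\Big\{\sup_n\hat P_n|h|>\lambda\Big\}\le\frac{C\,P|h|}{\lambda}.$$

(b) *The function $h$ obeys the strong law uniformly over all exogenous schemes. In particular, $\hat P_nh\to Ph$ a.s. for every exogenous scheme satisfying Condition $\mathcal R$.*

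*Remark 1.* Let $I_n=n$, let the $Y_n$ be i.i.d. and independent of the items, and put $A=\{x:\mathbb P\{Y_1\ge T(x)\}>0\}$. Almost surely, all uncensored items lie in $A$, and $R_n(T(x))\to\infty$ for almost all $x\in A$. Applying (2.3) to $h1_A$ gives $\hat P_nh\to\int_Ah\,dP$ a.s. This is the strong law of Stute and Wang (1993).

*Remark 2.* For a non-random scheme put $N_n(t)=\#\{i:y_i(n)\ge t\}$. Condition $\mathcal R$ then says that $N_n(t)\to\infty$ for $F$-almost all $t$. If this fails and $F$ is not degenerate, there is a $t$ with $0<P\{T\ge t\}<1$ and $\sup_nN_n(t)<\infty$. With positive probability, the finitely many items scheduled to reach age $t$ all die earlier. Then $\hat P_n\{T\ge t\}=0$ for all $n$. So the condition is necessary even for weak consistency of the distribution function.

PROOF. Part (b) follows from part (a) and Lemma 2.4. For (a), let $h\ge0$ and let the scheme be non-random. Put $\psi=e^{-T}h$ and $m_n(t)=e^{-t}N_n(t)$. By Theorem 2.1 it suffices to prove the maximal inequality for $\Lambda_{R_n}\psi$.

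(i) We compare $R_n$ with its expectation $m_n$. With $\sup\emptyset=0$, let
$$D(t)=\sup\{R_n(t):\ n\ge1,\ |R_n(t)-m_n(t)|>m_n(t)/2\}.$$
For fixed $t$, the sequence $R_n(t)$ is distributed as $B_{N_n(t)}$, where $B_N$ is the $N$-th partial sum of independent Bernoulli variables with mean $p=e^{-t}$. The sequences
$$(3/2)^{B_N}e^{-Np/2}\qquad\text{and}\qquad2^{-B_N}e^{Np/2}$$
are nonnegative supermartingales starting at one. The first is at least $e^{B_N/14}$ if $B_N>3Np/2$, and so is the second if $B_N<Np/2$. Hence $\mathbb P\{D(t)\ge r\}\le2e^{-r/14}$ and $\mathbb ED(t)\le C$.

Because the scheme is non-random, induction in the construction of Lemma 2.2 shows that the points younger than $t$ determine which items are at risk at every age $s\le t$ after every step. Thus $D(t)$ depends only on these points. By (2.4), the variable
$$W'=\sum_{(x,j)\in\Pi}\psi(x)\,1\{j\le D(T(x))\}$$
satisfies $\mathbb EW'\le C\mu\psi$.

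Put $r_n=\max(1,\lfloor3m_n/2\rfloor)$. If a point of age $t$ is covered by $R_n$, then either it is counted in $W'$, or $R_n(t)\le r_n(t)\le3R_n(t)$. Consequently
$$\Lambda_{R_n}\psi\le3\Lambda_{r_n}\psi+W'.\tag{3.1}$$

(ii) The profiles $r_n$ are non-random and nondecreasing in $n$. Let $\mathcal G_n$ be the $\sigma$-field generated by $\Pi$ after erasing the row numbers of the points covered by $r_n$. These $\sigma$-fields decrease. Given $\mathcal G_{n+1}$, the erased row of a point of age $t$ is uniform on $\{1,\dots,r_{n+1}(t)\}$. The point is therefore covered by $r_n$ with probability $r_n(t)/r_{n+1}(t)$, and
$$\mathbb E(\Lambda_{r_n}\psi\mid\mathcal G_{n+1})=\Lambda_{r_{n+1}}\psi.$$
So $\Lambda_{r_n}\psi$ is a nonnegative reverse martingale with mean $\mu\psi=Ph$. Doob's inequality gives $\mathbb P\{\sup_n\Lambda_{r_n}\psi>\lambda\}\le Ph/\lambda$. Together with (3.1) and Markov's inequality for $W'$, this proves (a). □

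*Example 1.* Let $F$ be continuous with right endpoint $\tau_F\le\infty$, and let item $n$ be censored at a fixed age $Y_n$. The strong law holds for all integrable functions if and only if $\limsup_nY_n\ge\tau_F$. Long follow-up times may be arbitrarily rare.

*Example 2.* Patients enter a trial at dates $a_i\to\infty$ and are lost at ages $b_i$. The family $\{(a_i,b_i)\}$ is independent of the items and otherwise arbitrary. At date $s\ge a_i$, patient $i$ has been followed up to age $\min(s-a_i,b_i)$.

The states of the trial at finitely many dates are stages of an exogenous scheme. Moreover, the Kaplan–Meier integral and the number at risk at a given age are right-continuous step functions of $s$. By monotone convergence, Theorem 3.1(a) and (2.2) hold with $n$ replaced by the continuous date $s$. If for $F$-almost every $t$ infinitely many $b_i$ are at least $t$, the strong law holds as $s\to\infty$. It then holds along every divergent sequence of analysis dates, even one chosen from the data.

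## 4. Kaplan–Meier integrals under adaptive censoring

In this section the scheme is arbitrary. Write $\operatorname{LL}(y)=\log\log(e^e+y)$.

**THEOREM 4.1.** *Suppose that one of the following conditions holds:*

(i) *$P(|h|\operatorname{LL}(|h|))<\infty$;*

(ii) *$|h|\le v(T)$ for a nondecreasing function $v\ge0$ with $Pv(T)<\infty$.*

*Then $h$ obeys the strong law uniformly over all schemes. In particular, $\hat P_nh\to Ph$ a.s. for every scheme satisfying Condition $\mathcal R$.*

PROOF. *Case* (i). We first show that, for $g\ge0$ and $\lambda>0$,
$$\mathbb P\Big\{\sup_n\hat P_ng>\lambda\Big\}\le\frac C\lambda\big(1+P(g\operatorname{LL}(g))\big).\tag{4.1}$$
Assume that the right side is finite. Put $\psi=e^{-T}g$, and for $i\in\mathbb Z$ let
$$A_i=\{2^{i-1}<\psi\le2^i\},\qquad a_i=2^i\mu(A_i)\le2P(g1_{A_i}),\qquad Z_i=2^iM(A_i),$$
with $M$ as in Lemma A.3. Then $\Lambda_R\psi\le\sum_iZ_i$ for all profiles, and $\mathbb P\{Z_i>y\}\le Ca_i/y$.

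The numbers $w_i=(3+|i|)^{-2}/2$ have sum less than $1/2$. Hence
$$\begin{aligned}\mathbb P\Big\{\sum_iZ_i>\lambda\Big\}&\le\sum_i\mathbb P\{Z_i>\lambda\}+\frac2\lambda\sum_i\mathbb E\big(\min(Z_i,\lambda)-w_i\lambda\big)^+\\&\le\frac C\lambda\sum_ia_i\Big(1+\log\frac1{w_i}\Big)\le\frac C\lambda\int g\log(3+T+|\log g|)\,dP.\end{aligned}$$
Where $g\ge e^{T/2}$, the last integrand is at most $Cg\operatorname{LL}(g)$. Elsewhere it is at most $Ce^{T/2}\log(3+T)$, whose integral is an absolute constant. Theorem 2.1 now yields (4.1).

Apply (4.1) to $g=m|h-h_k|$ with $\lambda=m\varepsilon$. By dominated convergence the bound tends to $C/(m\varepsilon)$ as $k\to\infty$. Since $m$ is arbitrary, Lemma 2.4 applies.

*Case* (ii). The assumption is preserved by Lemma 2.1, since the old lifetime is a nondecreasing function of the new one. If $\tau^*<\infty$, then $h$ is essentially bounded and Case (i) applies. Let $\tau^*=\infty$. For every nondecreasing $w\ge0$ and every profile $R$,
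$$\Lambda_R(e^{-T}w(T))\le\sum_{i\ge1}w(i)e^{1-i}M(\{i-1<T\le i\}).$$
By Lemma A.3 the right side has expectation at most $C\sum_iw(i)e^{-i}\le C\,Pw(T)$. Theorem 2.1 gives
$$\mathbb P\Big\{\sup_n\hat P_nw(T)>\lambda\Big\}\le C\,Pw(T)/\lambda.$$
The function $w_k(t)=v(t)1\{v(t)>k\text{ or }t>\tau_k\}$ is nondecreasing, $|h-h_k|\le w_k(T)$, and $Pw_k(T)\to0$. Lemma 2.4 applies again. □

The difference between Theorems 3.1 and 4.1 cannot be removed.

**THEOREM 4.2.** *Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing with $\liminf_{y\to\infty}\ell(y)/\log\log y=0$. Let $E=(0,\infty)$ and $T(x)=x$, and let $P$ be standard exponential. There are a function $h\ge0$ with $P(h\,\ell(h))<\infty$ and a scheme with $I_n=n$, satisfying Condition $\mathcal R$, such that*
$$\limsup_{n\to\infty}\hat P_nh=\infty\qquad a.s.$$

PROOF. The scheme runs in rounds $b=1,2,\dots$. Round $b$ uses an integer $J=J_b\ge2$, which is chosen after those of the earlier rounds. Put
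$$t_j=J^{-4j},\qquad A_j=(t_{j+1},t_j],\qquad p_j=P(A_j)\in[t_j/2,t_j].$$
On $A_j$, for $j=1,\dots,J$, let $h=b/(p_jJ\log J)$. For large $J$ these intervals lie below those of the earlier rounds. Outside all these intervals let $h=0$.

The round opens with an item that is not censored, and we call its index $\nu_0$. For $j=1,\dots,J$ in turn, new items are censored at $t_j$ until one of them dies in $A_j$. Let $\nu_j$ be the index of that item. The differences $\nu_j-\nu_{j-1}$ are independent and geometric with means $1/p_j$. The expectation $\mathbb E\nu_0$ is finite and does not depend on $J$. The opening items of the rounds are i.i.d. with distribution $P$, so Condition $\mathcal R$ holds.

We have $\mathbb E\nu_{j-1}\le(\mathbb E\nu_0+4)J^{4(j-1)}$. By Markov's inequality, $p_j\nu_{j-1}\le1/J$ for all $j\le J$, except with probability at most $(\mathbb E\nu_0+4)J^{-2}$.

Let $\xi_1,\dots,\xi_J$ be independent standard exponential variables. Then $p_j(\nu_j-\nu_{j-1})$ is stochastically smaller than $1/J+\xi_j$. The sum $\sum_{j\le J}(2/J+\xi_j)^{-1}$ has mean at least $e^{-1}J\log(1+J/2)$ and variance at most $J^2/2$. By Chebyshev's inequality, for all sufficiently large $J$,
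$$\mathbb P\Big\{\sum_{j=1}^J\frac1{p_j\nu_j}<\frac14J\log J\Big\}\le2^{-b}.\tag{4.2}$$

For large $J$ we also have $h\le J^{5J}$ on the intervals of the round. Their contribution to $P(h\,\ell(h))$ is then at most $b\,\ell(J^{5J})/\log J$. If $J$ is large and $J^{5J}\le y<(J+1)^{5(J+1)}$, then $\log\log y\le2\log J$. The assumption on $\ell$ therefore gives $\liminf_J\ell(J^{5J})/\log J=0$. Choose $J_b$ to meet all the preceding requirements and to make the contribution at most $2^{-b}$. Then $P(h\,\ell(h))\le1$.

At the end $n=\nu_J$ of the round, every item after $\nu_j$ has a censoring age below $T_{\nu_j}$. Hence $R_n(T_{\nu_j})\le\nu_j$. By Lemma 2.3, $S_n(1)\to e^{-1}>1/3$ a.s. By (4.2) and the Borel–Cantelli lemma, almost surely for all large $b$,
$$\hat P_{\nu_J}h\ge\frac13\cdot\frac b{J\log J}\sum_{j=1}^J\frac1{p_j\nu_j}\ge\frac b{12}.\qquad\square$$

*Example 3.* Let $T_n\ge0$ be the demand in period $n$ and $Y_n$ the stock, computed in any way from the earlier observations. This is the setting of Huh *et al.* (2011), but the demand need not be discrete. Suppose that, almost surely, $Y_n\ge t$ infinitely often for $F$-almost all $t$. The conditional Borel–Cantelli lemma gives Condition $\mathcal R$. By Theorem 4.1(ii), every finite moment of positive order is estimated strongly consistently by the corresponding Kaplan–Meier moment.

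## 5. M-estimators for censored data

Let $(\Theta,d)$ be a complete separable metric space, and let $\varphi:\Theta\times E\to(-\infty,\infty]$ be a Borel function. The population, complete-data and censored-data criteria are
$$f(\theta)=P\varphi(\theta,\cdot),\qquad f_n^*(\theta)=\frac1n\sum_{i=1}^n\varphi(\theta,X_i),\qquad\hat f_n(\theta)=\hat P_n\varphi(\theta,\cdot).$$
Suppose that $\Psi=\operatorname{argmin}f$ is not empty. An $\varepsilon$-minimiser of a criterion is a point at which it exceeds its infimum by at most $\varepsilon$.

**CONDITION $\mathcal C$.** We have $\inf_\Theta f_n^*\to\min_\Theta f$ in probability. Moreover, for every $\delta>0$ and every non-random positive sequence $\varepsilon_n\to0$, the probability that $f_n^*$ has an $\varepsilon_n$-minimiser $\theta$ with $d(\theta,\Psi)\ge\delta$ tends to zero.

This condition says that the problem is weakly consistent when nothing is censored. Call $u:E\to[0,\infty)$ *admissible* if it satisfies (i) or (ii) of Theorem 4.1, or if it is integrable and the scheme is exogenous.

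**THEOREM 5.1.** *Let Conditions $\mathcal R$ and $\mathcal C$ hold. Suppose that there are an admissible $u$ and a point $\theta_0\in\Psi$ such that, outside one $P$-null set,*
$$\varphi(\theta,x)\ge-u(x)\quad\text{for all }\theta,\qquad\varphi(\theta_0,x)\le u(x).$$
*Let $\hat\theta_n$ be $\varepsilon_n$-minimisers of $\hat f_n$, where $\varepsilon_n\to0$ a.s. Then*
$$\inf_\Theta\hat f_n\to\min_\Theta f\qquad\text{and}\qquad d(\hat\theta_n,\Psi)\to0\qquad a.s.$$

*Remark 3.* For compact $\Theta$, Condition $\mathcal S$ of Lachout *et al.* (2005) yields Condition $\mathcal C$, by the argument of their Theorem 2.2 and Remark 4. A finite cover yields an integrable $u$. Their consistency result for censored data thus holds for every exogenous scheme with Condition $\mathcal R$.

*Remark 4.* For adaptive schemes the factor $\log\log$ is again sharp. Take $h$ and the scheme from Theorem 4.2, with $\Theta=\{0,1\}$, $\varphi(0,\cdot)=h$ and $\varphi(1,\cdot)=Ph+1$. Then $\Psi=\{0\}$ and Condition $\mathcal C$ holds, but almost surely the minimiser of $\hat f_n$ equals $1$ infinitely often.

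PROOF. By Theorems 3.1 and 4.1, the strong law holds for $u$ and for $\varphi(\theta_0,\cdot)$. Adding $u$ to $\varphi$ changes no approximate minimiser. We may thus assume that $\varphi\ge0$ and $\hat f_n(\theta_0)\to f(\theta_0)$ a.s.

For a nonempty closed set $\Xi\subset\Theta$ put
$$H_k^\Xi(x_1,\dots,x_k)=\inf_{\theta\in\Xi}\frac1k\sum_{j=1}^k\varphi(\theta,x_j).$$
This function is universally measurable, so it has a Borel minorant $H\ge0$ equal to it $P^k$-almost everywhere. Since $\hat P_n(E)\le1$, we have $\hat P_n^kH\le\hat f_n(\theta)$ for all $\theta\in\Xi$. Lemma A.4 gives
$$\liminf_{n\to\infty}\inf_\Xi\hat f_n\ge\gamma(\Xi):=\sup_kP^kH_k^\Xi\qquad\text{a.s.}\tag{5.1}$$
By Condition $\mathcal C$ and Fatou's lemma, $\liminf_kP^kH_k^\Theta\ge f(\theta_0)$. With $\inf_\Theta\hat f_n\le\hat f_n(\theta_0)$, this proves the convergence of the minimal values.

Now let $\Xi=\{\theta:d(\theta,\Psi)\ge\delta\}$ be nonempty, and suppose that $\gamma(\Xi)\le f(\theta_0)$. Then the nonnegative functions $H_k^\Xi-H_k^\Theta$ have integrals tending to zero. So there are positive numbers $\varepsilon_k'\to0$ with $P^k\{H_k^\Xi<H_k^\Theta+\varepsilon_k'\}\to1$, which contradicts Condition $\mathcal C$. Hence $\gamma(\Xi)>f(\theta_0)$.

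On the other hand, $\hat f_n(\hat\theta_n)\le\hat f_n(\theta_0)+\varepsilon_n\to f(\theta_0)$. By (5.1), almost surely $\hat\theta_n\notin\Xi$ for all large $n$. Let $\delta\downarrow0$ along a sequence. □

For i.i.d. censoring, Bae and Kim (2003) obtained a uniform law of large numbers under a bracketing condition. The following statement needs neither assumption.

**COROLLARY 5.1.** *Let $\mathcal H$ be a countable $P$-Glivenko–Cantelli class with an admissible envelope $u$. Under Condition $\mathcal R$, $\sup_{h\in\mathcal H}|\hat P_nh-Ph|\to0$ a.s.*

PROOF. The derivation of (5.1) used only Condition $\mathcal R$ and $\varphi\ge0$. Apply it to the family $u+Pu\pm(h-Ph)$, $h\in\mathcal H$, whose complete-data infimum tends to $2Pu$. Since $\hat P_nu\to Pu$ and $\hat P_n(E)\to1$, the assertion follows. □

*Example 4.* Let $X_i=(Z_i,T_i)$ with $T_i=g(Z_i\mid\theta_0)+e_i$, and let $\varphi(\theta,(z,t))=\rho(t-g(z\mid\theta))$ with Borel functions $g$ and $\rho\ge0$. For $\rho(y)=y^2$ this gives the weighted least squares estimator of Stute (1999). Suppose that $\theta_0\in\Psi$ and that Conditions $\mathcal R$ and $\mathcal C$ hold. Then $d(\hat\theta_n,\Psi)\to0$ a.s. under exogenous censoring if $\mathbb E\rho(e_1)<\infty$, and under adaptive censoring if $\mathbb E[\rho(e_1)\operatorname{LL}(\rho(e_1))]<\infty$. The model may be discontinuous and non-identifiable.

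## Appendix

**LEMMA A.1.** *Let $B$ be an interval of ages of length at most $b$, and let $0\le\psi\le1$. There are random variables $\Delta_r\downarrow0$ a.s., depending only on the points with ages in $B$, such that*
$$|\Lambda_R(\psi1_I)-\mu(\psi1_I)|\le\Delta_r$$
*for all intervals $I\subset B$ and all profiles with $R\ge r$ on $B$. Moreover, $\|\Delta_r\|_p\le C(p,b)\,r^{-1/6}$ for $p\ge2$.*

PROOF. Let $e_j=\sup_{I\subset B}|(\Lambda_j-\mu)(\psi1_I)|$. The process $s\mapsto(\Lambda_j-\mu)(\psi1_{B\cap(0,s]})$ is a martingale. It is the average of $j$ independent centred processes, each bounded by $b$ plus a Poisson variable with mean at most $b$. The inequalities of Doob and Marcinkiewicz–Zygmund give $\|e_j\|_p\le C(p,b)j^{-1/2}$.

Put $L=\lfloor r^{1/6}\rfloor$, $q=(1+1/L)^6$ and $\bar e=\sum_{l\ge L}e_{l^6}$. The intervals $I\cap\{l^6\le R<(l+1)^6\}$, $l\ge L$, partition $I$. On the $l$-th of them,
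$$q^{-1}\Lambda_{l^6}\le\Lambda_R\le q\Lambda_{(l+1)^6}.\tag{A.1}$$
Summation gives
$$q^{-1}(\mu(\psi1_I)-\bar e)\le\Lambda_R(\psi1_I)\le q(\mu(\psi1_I)+\bar e).$$
Take $\Delta_r=(q-1)b+q\bar e$. The moment bound follows from $q-1\le63/L$. The variables $\Delta_r$ decrease, so they tend to zero almost surely. □

**LEMMA A.2.** *There are an absolute constant $K$ and variables $G(t,r)$, $t>0$, $r\in\mathbb N$, with the following properties. They are measurable in $(t,\Pi)$ and depend only on the points younger than $t$. Every risk path with $R(t)\ge r$ satisfies $e^tS_R(t)\le G(t,r)$. Finally,*
$$\mathbb P\{G(t,r)>y\}\le Cr^{-4}y^{-1}\qquad(y\ge K).$$

PROOF. Consider the bands $B_k=[t-k,t-k+1)$ for integers $1\le k<t$. Call a band *good at level $j$* if its variable from Lemma A.1, with $\psi=1$, satisfies $\Delta_j\le j^{-1/12}$. By Markov's inequality with $p=48$, this fails with probability at most $C_0j^{-4}$, where $C_0$ is absolute. Fix $r_0\ge2^{12}$ with $C_0r_0^{-4}\le e^{-2}/2$.

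Let $B_k$ be good at a level $j\ge r_0$, and let $R$ be a risk path with $R(t-k+1)\ge j$. Then
$$\Lambda_R(B_k)\ge1-j^{-1/12},\qquad R(t-k)\ge3j/2.\tag{A.2}$$
The first inequality is Lemma A.1. For the second, the same lemma shows that the first $j$ rows contain at least $j/2$ points in the band. All of them are covered, and $R$ drops after each.

*Case $r\ge r_0$.* Go through $B_1,B_2,\dots$, starting at level $r$. If the band is good at the current level $j$, replace $j$ by $\lceil3j/2\rceil$. Otherwise keep $j$ and count a failure. Let $Z$ be the number of failures.

The ages below the last band have length at most one, and $S_R(t)\le\exp(-\Lambda_R((0,t)))$. By (A.2), every risk path with $R(t)\ge r$ satisfies
$$\log(e^tS_R(t))\le Z+1+\sum_{i\ge0}(3/2)^{-i/12}=:Z+\log K.$$
Put $G(t,r)=Ke^Z$. The bands are independent. Hence $Z$ is stochastically bounded by a sum of independent variables $Z_i$, $i\ge0$, with $\mathbb P\{Z_i\ge m\}=\beta_i^m$, where $\beta_i=C_0((3/2)^ir)^{-4}$. Since $\mathbb Ee^{2Z_i}\le1+2e^2\beta_i$, we obtain $\mathbb E(e^{2Z}-1)\le Cr^{-4}$. As $G(t,r)>K$ forces $Z\ge1$, it follows that
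$$\mathbb P\{G(t,r)>y\}\le Cr^{-4}y^{-2}\qquad(y\ge K).\tag{A.3}$$

*Case $r<r_0$.* Move backwards from age $t$ to the first point in row $1$, then on to the next point in rows $1,2$, and so on, up to a point in rows $1,\dots,r_0-1$. Stop if age $0$ is reached. Let $\sigma$ be the distance travelled, and let $\kappa=\lceil\sigma\rceil$.

A sum of independent exponential variables with rates $1,\dots,r_0-1$ is distributed as the maximum of $r_0-1$ standard ones. Therefore $\mathbb P\{\kappa=k\}\le r_0e^{1-k}$.

A risk path with $R(t)\ge1$ covers the selected points one after another, and its value at the $i$-th of them is at least $i+1$. Thus $R(t-\kappa)\ge r_0$ if $\kappa<t$. We may therefore put
$$G(t,r)=e^\kappa G(t-\kappa,r_0),$$
where $G(s,r_0)=1$ for $s\le0$. The event $\{\kappa=k\}$ depends only on the ages in $[t-k,t)$, so it is independent of $G(t-k,r_0)$. By (A.3),
$$\mathbb P\{G(t,r)>y\}\le C\sum_{k\ge1}e^{-k}\min(1,e^{2k}y^{-2})\le C/y.$$
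Since $r_0$ is absolute, this proves the lemma. □

**LEMMA A.3.** *Let $A\subset E$ be a Borel set with $a=\mu(A)<\infty$. There is a random variable $M(A)$ such that $\Lambda_R(A)\le M(A)$ for all profiles $R$, and*
$$\mathbb EM(A)\le2a+C\sqrt a,\qquad\mathbb P\{M(A)>\lambda\}\le Ca/\lambda\quad(\lambda>0).$$

PROOF. For $i\ge0$ let $e_i=\sup_I|(\Lambda_{2^i}-\mu)(A\cap I)|$, where $I$ runs over all intervals of ages. Doob's inequality gives $\|e_i\|_2\le4(a2^{-i})^{1/2}$. Let $i^*$ be the least $i$ such that the first $2^i$ rows contain a point of $A$. On the interval $\{2^{i-1}<R\le2^i\}$ we have $\Lambda_R\le2\Lambda_{2^i}$. Hence we may take
$$M(A)=2a+2\sum_{i\ge i^*}e_i,$$
and the bound on the expectation follows.

For the tail bound we may assume $\lambda\ge4a$. The event $\{2^{i^*}\le1/\lambda\}$ has probability at most $a/\lambda$. Outside this event,
$$M(A)\le\frac\lambda2+2\sum_{i\ge0:\ 2^i>1/\lambda}e_i.$$
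The last sum has $L^2$-norm at most $C\sqrt{a\lambda}$. Chebyshev's inequality completes the proof. □

**LEMMA A.4.** *Under Condition $\mathcal R$, every Borel function $H:E^k\to[0,\infty]$ satisfies*
$$\liminf_{n\to\infty}\hat P_n^kH\ge P^kH\qquad a.s.$$

PROOF. By monotone convergence and scaling, we may assume that $H\le1$ and that $H$ vanishes unless the $k$ ages are distinct and at most $\tau$. Restrict all measures to ages in $(0,\tau]$, and allow constants to depend on $k$ and $\tau$. Put $g=H\prod_se^{-T(x_s)}$. By Lemma 2.3 it suffices to prove that $\liminf_n\Lambda_{R_n}^kg\ge\mu^kg$ a.s.

For every $l$, cut $(0,\tau]$ into $l^2$ equal cells. For $\alpha=(l,J)$, where $J$ is one of these cells, let $\nu_\alpha$ be the restriction of $\Lambda_{l^6}-\mu$ to $J$.

Let $R$ be a profile with $R(\tau)\ge L^6$. Let $\mathcal A$ be the finite set of pairs $(l,J)$ such that $l^6\le R<(l+1)^6$ on $J$. These cells are disjoint. The set $U$ of the remaining ages has length at most $2\tau\sum_{l\ge L}l^{-2}\le4\tau/L$. Define the positive measures
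$$\Lambda'=\sum_{(l,J)\in\mathcal A}\Lambda_{l^6}|_J,\qquad\Lambda''=\Lambda'+\mu|_U=\mu+\sum_{\alpha\in\mathcal A}\nu_\alpha.$$
By (A.1), $\Lambda'\le q\Lambda_R$ with $q=(1+1/L)^6$. Expansion of the product gives
$$|(\Lambda'')^kg-\mu^kg|\le\Gamma_L:=\sum_{\emptyset\ne D\subset\{1,\dots,k\}}\ \sum_{(\alpha_s)_{s\in D}}\Big|\Big(\bigotimes_{s\in D}\nu_{\alpha_s}\Big)g_D\Big|.$$
Here $g_D$ is $g$ integrated by $\mu$ in the coordinates outside $D$, and each $\alpha_s=(l_s,J_s)$ runs over all pairs with $l_s\ge L$. Thus $\Gamma_L$ does not depend on $R$.

Since $g_D$ vanishes on the diagonals, each integral in $\Gamma_L$ is the multiple Wiener–Itô integral, with respect to $\Pi$, of the kernel
$$g_D(x)\prod_{s\in D}l_s^{-6}\,1\{T(x_s)\in J_s,\ j_s\le l_s^6\}.$$
The second moment of such an integral is at most $|D|!$ times the squared $L^2$-norm of its kernel (Last and Penrose (2017), Chapter 12). Here this bound is at most $C\prod_sl_s^{-8}$. There are $l^2$ cells for each $l$, so
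$$\mathbb E\Gamma_L\le C\sum_{D\neq\emptyset}\Big(\sum_{l\ge L}l^{-2}\Big)^{|D|}\le C/L.$$
As $\Gamma_L$ decreases in $L$, it tends to zero almost surely.

Finally, Lemma A.1 gives $\Lambda''(E)\le64(\tau+\Delta_1)+\tau=:m$, which is almost surely finite and does not depend on $R$. Therefore
$$q^k\Lambda_R^kg\ge(\Lambda')^kg\ge\mu^kg-\Gamma_L-4k\tau m^{k-1}/L.$$
Under Condition $\mathcal R$ we have $R_n(\tau)\to\infty$. Taking $R=R_n$ and letting $L\to\infty$ proves the lemma. □
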